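# ON THE SECOND TERM OF THE UNIFORM MINIMAX RISK FOR A FRACTIONAL DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of order $-\frac12$ of a periodic function is estimated in Gaussian white noise of level $\varepsilon$. The function lies in a known Sobolev ball of smoothness $\beta>0$, and the error is measured in the uniform norm. We find the minimax risk up to $o(\varepsilon\log\log(1/\varepsilon))$. The second term takes three different forms, for $\beta>\frac32$, $\beta=\frac32$, and $\beta<\frac32$. In the first case it is Bramson's correction for the maximum of a log-correlated field. In the other two it is expressed through zeros of parabolic cylinder functions.

**Key words.** fractional derivative, second-order minimax risk, uniform norm, log-correlated field, square-root boundary

**1. Introduction.** Suppose that a real periodic function $f$ with zero mean is observed in Gaussian white noise,
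$$dX(t)=f(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1].\tag{1.1}$$
Let $f_k$ be its Fourier coefficients. The function to be recovered is
$$F(x)=f^{(-1/2)}(x)=\sum_{k\ne0}(2\pi ik)^{-1/2}f_k\,e^{2\pi ikx}.$$
Golubev and Enikeeva [9] introduced this problem as a Gaussian model of Wicksell's problem (see [10]). Many estimators attain the leading term of the risk, so they studied the second term. They computed it for the $\mathbf L_2$ loss and reduced it to a limit problem for the loss at a point.

For the uniform loss the order $-\frac12$ has a further special feature. If $f_k$ is replaced by its empirical value for $|k|\le e^n$, the resulting noise is $\varepsilon/\sqrt\pi$ times a Gaussian process with covariance
$$\sum_{1\le k\le e^n}k^{-1}\cos2\pi k(x-x').$$
This process is log-correlated. The maximum of such a process is $\sqrt2\,n-\frac{3}{2\sqrt2}\log n+O_{\mathbf P}(1)$, where the second term is Bramson's correction (see [3], [6]). It is natural to ask whether this correction is also the second term of the minimax risk, and if not, what replaces it.

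Exact uniform-norm constants are known for Hölder balls [11], [7] and for adaptation over Sobolev balls [16]. Those results concern the leading term, and the noise in them behaves like a family of almost independent variables. Detection of a single path in a tree of Gaussian variables is studied in [2]. We know of no earlier result on the second term of a uniform minimax risk in log-correlated noise.

In this paper we find that term for every $\beta>0$. Bramson's correction gives the answer exactly when $\beta>\frac32$. For the other values of $\beta$ the answer involves Breiman's square-root boundary problem [4]. We treat only the model (1.1) with a known ball, and make no claim about Wicksell's sampling model.

Our estimator refines the comparison of confidence intervals across scales [13], [8] by a test on the shape of the path formed by the successive estimates. The lower bound uses a Poisson prior and a coupling. Its second moment estimate follows the barrier method of [3], [1].

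**2. Statement of the problem and main results.** Fix $\beta>0$, $P>0$, and $q\ge1$. Put
$$W_2^\beta=\Big\{f\colon\ f_0=0,\ \sum_k|2\pi k|^{2\beta}|f_k|^2\le P\Big\},\qquad r^\varepsilon=\inf_{\widehat F}\sup_{f\in W_2^\beta}\big(\mathbf E_f\|\widehat F-F\|_\infty^q\big)^{1/q},$$
where the infimum is taken over all estimators.

Let $\mu(c)$ be the least Dirichlet eigenvalue of
$$-\frac12\frac{d^2}{dz^2}+\frac{z^2}{8}-\frac14\tag{2.1}$$
on $(-c,\infty)$. Equivalently, $2\mu(c)$ is the least $\nu$ for which the parabolic cylinder function $D_\nu$ vanishes at $-c$. Define
$$\rho=\min\{1,\sqrt{2\beta+1}-1\},\qquad H=\min_{c\in\mathbf R}\Big\{\mu(c)+\frac{\rho c^2}{8}\Big\},\tag{2.2}$$
$$\kappa=\begin{cases}\frac12+H,&\beta<\frac32,\\[2pt] \frac78+\frac12H,&\beta=\frac32,\\[2pt] \frac32,&\beta>\frac32,\end{cases}$$
$$\psi_\varepsilon=\frac{(1+\rho)\,\varepsilon}{2\rho\sqrt{2\pi}}\left[\frac{2(1+\rho)}{2\beta+1}\log\frac1\varepsilon-\kappa\log\log\frac1\varepsilon\right].$$

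THEOREM 1. *As $\varepsilon\to0$,*
$$r^\varepsilon=\psi_\varepsilon+o\big(\varepsilon\log\log(1/\varepsilon)\big).$$

The same two terms give the least half-width of a confidence band of fixed width, at any fixed confidence level.

THEOREM 2. *For $u\ne0$,*
$$\lim_{\varepsilon\to0}\inf_{\widehat F}\sup_{f\in W_2^\beta}\mathbf P_f\Big\{\|\widehat F-F\|_\infty>\psi_\varepsilon+u\varepsilon\log\log\frac1\varepsilon\Big\}=\begin{cases}0,&u>0,\\1,&u<0.\end{cases}$$

We shall see that $0<H<\frac12$. Hence $\kappa$ jumps on both sides of $\beta=\frac32$. Numerically, $H\approx0.32$ for $\rho=1$, so the left limit, the value, and the right limit of $\kappa$ are about $0.82$, $1.03$, and $1.5$.

Informally, the origin of $H$ is as follows. An estimator must distinguish an extreme excursion of the noise from a narrow peak of the signal that the noise partly cancels. Read backwards from the finest scale, an extreme excursion stays on one side of a line, and the peak has to imitate this. A drift $c\sqrt t$ makes the imitation easier, with exponent $\mu(c)$, but has a Cameron–Martin cost proportional to $c^2$. The minimum in (2.2) balances the two effects.

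The proofs use a large integer $n$ and the notation
$$L=\log n,\quad\lambda=\sqrt2\rho,\quad a_j=(2\beta+1)n-2\beta j,\quad m_j=\frac{a_j}{\lambda}+\frac{\lambda j}{2},$$
$$j_*=\frac{1+\rho}{2\rho}\,n,\quad j_1=\max\{j\colon a_j\ge0\},\quad R_0=\frac{(1+\rho)^2n}{2\lambda},\quad R_1=R_0-\frac{(1+\rho)\kappa}{2\lambda}L.$$
We shall always have $n=\frac2{2\beta+1}\log\frac1\varepsilon+o(\log\log\frac1\varepsilon)$, so that $\psi_\varepsilon=\varepsilon R_1/\sqrt\pi+o(\varepsilon L)$.

Let $\sigma=1,\frac12,0$ for $\beta<\frac32$, $\beta=\frac32$, $\beta>\frac32$, respectively, and let $\sigma'=\min\{\sigma,\frac12\}$. Direct substitution gives
$$\sqrt2j+m_j=2R_0-\frac{(2\beta-3)_+}{\sqrt2}(j-n),\qquad\rho^2j-a_j=(\rho^2+2\beta)(j-j_*),\tag{2.3}$$
$$(1+\rho)\kappa=\rho\Big(\frac32-\sigma'-\frac\sigma2\Big)+\frac32-\sigma+(1+\rho)\sigma H.\tag{2.4}$$
A number $\eta>0$ is fixed throughout. The letter $C$ denotes positive constants depending only on $\beta,P,q,\eta$.

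**3. The square-root boundary.** By a *walk* we mean a random walk started at zero with $\mathcal N(0,1)$ steps. Two elementary facts will be used.

First, a Brownian bridge of duration $t$ between heights $a,b>0$ stays positive with probability
$$1-e^{-2ab/t}.\tag{3.1}$$
Second, a linearly interpolated walk becomes a Wiener process $B$ when independent Brownian bridges are added on the unit intervals. For at most $n^2$ steps, all these bridges are bounded by $L$ with probability at least $\frac12$.

The process $Z_s=e^{-s/2}B(e^s)$ is a stationary Ornstein–Uhlenbeck process. Minus its generator, acting in $\mathbf L_2$ of the standard Gaussian measure, is unitarily equivalent to (2.1).

LEMMA 1. *The function $\mu$ is convex, the minimum in (2.2) is attained at some $c_*>0$, and $0<H<\frac12$. Moreover,*
$$\mu(y)+\frac{\rho c_*y}{4}\ge\mu(c_*)+\frac{\rho c_*^2}{4},\qquad y\in\mathbf R.\tag{3.2}$$
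*For $c\ge0$ and $\delta>0$ there is $b>1$ such that, for large $T$,*
$$\mathbf P\{b^{-1}\sqrt t\le B(t)+c\sqrt t\le b\sqrt t,\ 1\le t\le T\}\ge2T^{-\mu(c)-\delta}.\tag{3.3}$$

*Proof.* Let $\mu_I$ be the least Dirichlet eigenvalue of (2.1) on an interval $I$. By the spectral theorem, $\mathbf P\{Z_s\in I,\ 0\le s\le S\}\asymp e^{-\mu_IS}$. For $I=(b^{-1}-c,b-c)$, the variational principle gives $\mu_I\to\mu(c)$ as $b\to\infty$. This proves (3.3).

For $I=(-c,\infty)$ the probability is log-concave in $c$, because Gaussian measures are log-concave [15]. Thus $\mu$ is convex. The eigenvalues of (2.1) on the line are $0,\frac12,1,\dots$, so $\mu(0)=\frac12$ and $\mu(c)\downarrow0$ as $c\to\infty$. The right derivative of $\mu$ at zero is therefore negative, which gives $c_*>0$ and $0<H<\frac12$. Finally, $-\rho c_*/4$ is a subgradient of $\mu$ at $c_*$, which is (3.2). ∎

Put
$$\alpha_0=\frac12+\frac{c_*^2}{8}-\mu(c_*),\qquad\alpha_1=1-\mu(c_*)-\frac{\rho c_*^2}{4}-\frac{\rho^2c_*^2}{8}.$$
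Both numbers are positive; for $\alpha_1$, take $y=0$ in (3.2). Also,
$$\rho\alpha_0+\alpha_1=1+\rho/2-(1+\rho)H.\tag{3.4}$$
Let $t_0=\lceil L^6\rceil$. For a linearly interpolated path $\omega=(\omega_t)_{0\le t\le T}$, define
$$U(\omega)=\frac{c_*}{4}\int_{t_0}^T\omega_t\,t^{-3/2}\,dt,\qquad\mathcal C=\{\omega\colon\min_t\omega_t\ge-L^2\},$$
with $U=0$ if $T\le t_0$.

LEMMA 2. *Let $\omega$ be a walk of $T\le n^2$ steps plus a deterministic path $d$. For every $d$,*
$$\mathbf E\,\mathbf 1_{\mathcal C}(\omega)\,e^{-\rho U(\omega)}\le L^C(T+1)^{\alpha_1-1}.\tag{3.5}$$
*If $\max_t|d_t|\le1$, then also*
$$\mathbf E\,\mathbf 1_{\mathcal C}(\omega)\,e^{U(\omega)}\le L^C(T+1)^{\alpha_0-1/2}.\tag{3.6}$$

*Proof.* We may assume $T>t_0$. Put $\bar d(s)=e^{-s/2}d_{e^s}$ and $\delta=2/L$. Adding bridges bounded by $L$ changes $U$ by at most one. Hence the two expectations are at most
$$C\,\mathbf E\Big[\exp\Big(u\int(Z_s+\bar d(s))\,ds\Big);\ Z_s+\bar d(s)\ge-\delta\text{ for all }s\Big],\tag{3.7}$$
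with $u=-\rho c_*/4$ and $u=c_*/4$, respectively. Here $s$ ranges over $[\log t_0,\log T]$.

Suppose that $\bar d$ is constant on an interval. Completing the square in (2.1) shows that the killed Feynman–Kac operator for this interval has $\mathbf L_2$ norm $\exp(\text{length}\cdot\Phi(\bar d))$, where
$$\Phi(\bar d)=u\bar d+2u^2-\mu(\bar d+\delta+4u).$$
Multiply these norms, and approximate a continuous $\bar d$ uniformly from above by step functions. This bounds (3.7) by $C\exp\int\Phi(\bar d(s))\,ds$.

For $u=-\rho c_*/4$, inequality (3.2) gives $\Phi\le\alpha_1-1+C\delta$ everywhere. For $u=c_*/4$ and $|\bar d|\le\delta$, we have $\Phi\le\alpha_0-\frac12+C\delta$. It remains to note that $\delta\log T\le4$. ∎

**4. An upper bound.**

**4.1. Decomposition into levels.** Put $G=\sqrt\pi F/\varepsilon$ and $N_0=0$. Let $N_i$ be the largest integer with $\sum_{N_{i-1}<k\le N_i}k^{-1}\le1$. Then $N_i\asymp e^i$. Denote by $\Delta_iG$ the part of the Fourier series of $G$ with $N_{i-1}<|k|\le N_i$.

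The empirical version of $\Delta_iG$ contains stationary noise of variance at most one. Add an independent centered Gaussian constant to make this variance equal to one; the randomization will be removed at the end. Summing over $i\le j$, we obtain observable functions
$$Y_j=G_j+h_j,\qquad G_j=\sum_{i\le j}\Delta_iG.$$
For fixed $x$, the sequence $h_j(x)$ is a walk.

Choose $n=\frac2{2\beta+1}\log\frac1\varepsilon+O(1)$ so that, for all $f\in W_2^\beta$,
$$\|\Delta_iG\|_2=\epsilon_i\,e^{(a_i-i)/2},\qquad\sum_i\epsilon_i^2\le c_0,$$
where $c_0$ is a sufficiently small constant.

Let $\mathcal X_j$ be the uniform grid of $N_j$ points on the circle, and let $x_j$ be the point of $\mathcal X_j$ nearest to $x$. The *cell* of $y\in\mathcal X_j$ is $\{x\colon x_j=y\}$. Call every point of $\mathcal X_n$ *active*. For $j>n$, call $y\in\mathcal X_j$ active if
$$\sum_{i\ge j}\ \sup_{|x-y|\le1/N_j}|\Delta_iG(x)|>1.$$
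Let $M_j$ be the number of active points of $\mathcal X_j$. Let $\tau(x)$ be the largest $j$ for which $x_j$ is active.

LEMMA 3. *We have $\sum_{j\ge n}M_je^{-a_j}\le C$ and $n\le\tau(x)\le j_1$. Moreover,*
$$\sum_{i>\tau(x)}|\Delta_iG(u)|\le1\quad\text{for }u=x\text{ and for }u=x_j,\ j>\tau(x).\tag{4.1}$$

*Proof.* On an interval $I$ we have $\sup_Ig^2\le|I|^{-1}\int_Ig^2+2\int_I|gg'|$. Hence, for $i\ge j>n$,
$$\sum_{y\in\mathcal X_j}\sup_{|x-y|\le1/N_j}|\Delta_iG(x)|^2\le CN_i\|\Delta_iG\|_2^2\le C\epsilon_i^2e^{a_i}.$$
Minkowski's inequality gives $(M_je^{-a_j})^{1/2}\le C\sum_{i\ge j}e^{-\beta(i-j)}\epsilon_i$. By Young's inequality, $\sum_{j>n}M_je^{-a_j}\le Cc_0\le1$. In particular, $M_j=0$ when $a_j<0$. Also $M_n\le Ce^{a_n}$.

Finally, $x_{\tau+1}$ is not active, and all the points $u$ in (4.1) lie within $1/N_{\tau+1}$ of it. ∎

**4.2. The estimator.** Put $\Lambda=L^{5/4}$ and $z_0=\lceil6L\rceil$. Let $J$ consist of the integers $j\in[n,j_1]$ such that $|j-j_*|\le L\sqrt n$ if $\beta\le\frac32$, and $j\le n+L^2$ if $\beta>\frac32$. Put $T_j=\lfloor(j-n)/2\rfloor$ if $j-n\ge2L^2$, and $T_j=0$ otherwise. For $j\in J$,
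$$|J|\le n^{\sigma'+o(1)},\qquad T_j+1\le n^{\sigma+o(1)},\qquad j-n\le CL^2(T_j+1).\tag{4.2}$$
Define the backward paths
$$\omega^\pm_t=\pm\big(Y_j(x_j)-Y_{j-t}(x_j)\big)-\sqrt2\,t,\qquad0\le t\le T_j,$$
and the thresholds
$$u_j=\sqrt2j-\frac{\frac32-\sigma'-\sigma\alpha_0}{\sqrt2}L+\eta L,\qquad u_j'=m_j-\frac{\frac32-\sigma\alpha_1}{\lambda}L+\eta L.$$
By (2.3), (2.4), and (3.4),
$$u_j+u_j'\le2R_1+2\eta L.\tag{4.3}$$

A pair $(\tau,v)$, with $n\le\tau\le j_1$ and $v\in\mathbf R$, is a candidate for $(\tau(x),G(x))$. Call it *$z$-admissible at $x$* if
$$|Y_j(x)-v|\le\sqrt{2j\big(j-(2\beta+1)(\tau-n)+z\big)}+1,\qquad\tau\le j\le j_1.\tag{4.4}$$
Call it *sharp* if it is $z_0$-admissible and the following two conditions hold for both signs and all $j\in J$.

(A) If $\tau\le\min\{j,n+L^2\}$ and $\pm(Y_j(x)-v)\ge\sqrt2j-\Lambda$, then $\omega^\pm\in\mathcal C$ and
$$\pm(Y_j(x)-v)\le u_j-U(\omega^\pm)/\sqrt2.$$

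(B) If $\tau=j$, $\omega^\pm\in\mathcal C$, and $\mp(Y_j(x)-v)\ge m_j-\Lambda$, then
$$\mp(Y_j(x)-v)\le u_j'+U(\omega^\pm)/\sqrt2.$$

LEMMA 4. *Let $(\tau_1,v_1)$ and $(\tau_2,v_2)$ be $z$-admissible at $x$, where $z\ge z_0$. Then $|v_1-v_2|\le2R_0+Cz$. If both pairs are sharp, then $|v_1-v_2|\le2R_1+2\eta L$.*

*Proof.* Assume $\tau_1\le\tau_2=j$. From (4.4),
$$|Y_j(x)-v_1|\le\sqrt2j+\frac{z-(2\beta+1)(\tau_1-n)}{\sqrt2}+1,$$
$$|Y_j(x)-v_2|\le m_j+\frac{z-(\sqrt{a_j+z}-\rho\sqrt j)^2}{\lambda}+1.$$
Adding these and using (2.3) proves the first assertion.

Now let both pairs be sharp, take $z=z_0$, and suppose $\pm(v_2-v_1)>2R_1$. Since $R_0-R_1\le CL$, the two bounds and (2.3) force
$$(\tau_1-n)+(2\beta-3)_+(j-n)+\big(\sqrt{a_j+z_0}-\rho\sqrt j\big)^2\le CL.$$
Thus $\tau_1\le n+L^2$ and $j\in J$. They also force
$$\pm(Y_j(x)-v_1)\ge\sqrt2j-CL,\qquad\mp(Y_j(x)-v_2)\ge m_j-CL.$$
Hence (A) applies to the first pair, and then (B) applies to the second. In the sum of the resulting inequalities $U$ cancels, and (4.3) finishes the proof. ∎

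Attach the radius $r=R_1+\eta L$ to every sharp pair. For every integer $z\ge z_0$, attach the radius $r=R_0+C_1z$ to every $z$-admissible pair. If $C_1$ is large enough, Lemma 4 shows that any two of the intervals $[v-r,v+r]$ intersect. Consequently the estimator
$$\widehat G(x)=\inf(v+r)$$
lies in all of these intervals.

**4.3. The risk of the estimator.** For $y\in\mathcal X_j$, let $O$ be the supremum of $|h_j(x)-h_j(y)|$ over the cell of $y$. It is at most the integral of $|h_j'|$ over the cell, and $\mathbf Eh_j'(x)^2\le CN_j^2$. Jensen's inequality gives $\mathbf Ee^{O^2/C}\le2$.

For $\gamma>0$, let $\widetilde{\mathbf P}$ have density $\exp(\gamma h_j(y)-\gamma^2j/2)$. Under this measure $S_i=\gamma i-h_i(y)$, $i\le j$, is a walk. The function $h_j$ is shifted by $\gamma$ times its covariance function, which oscillates by at most $C$ on the cell. Therefore
$$\mathbf Ee^{\gamma(h_j(y)+O)}\le Ce^{\gamma^2(j+C)/2},\qquad\mathbf P\{|h_j(y)|+O>u\}\le Ce^{-u^2/(2(j+C))}.\tag{4.5}$$
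By a union bound, the event
$$\mathcal B=\{\|h_i\|_\infty\le\sqrt2\,i+\Lambda\text{ for all }i\le j_1\}$$
has probability at least $1-Cne^{-\Lambda}$, which tends to one.

Put $\ell=L^{3/4}$, so that $\ell\ll L\ll\Lambda\ll\ell^2$. For $j\in J$, $T=T_j$, and $\gamma\in\{\lambda,\sqrt2\}$, call $y$ *regular* if $O\le\ell$ and $|S_j-S_{j-T}|\le\ell\sqrt T$.

LEMMA 5. *Let $\zeta_0$ be a number. Let $\zeta\ge\zeta_0$ be a function of the last $T$ steps of $(S_i)_{i\le j}$, possibly infinite. Then*
$$\mathbf P\{y\text{ is not regular},\ h_j(y)+O\ge\zeta_0\}\le Ce^{\gamma^2j/2-\gamma\zeta_0-\ell^2/C},\tag{4.6}$$
$$\mathbf P\{\mathcal B,\ y\text{ is regular},\ h_j(y)\ge\zeta\}\le L^Cp\,e^{\gamma^2j/2}\,\widetilde{\mathbf E}e^{-\gamma\zeta},\tag{4.7}$$
*where $p=n^{-1/2}$. If $\gamma=\sqrt2$, one may instead take $p=n^{-3/2}\big(1+\sqrt T+(\sqrt2j-\zeta_0)_+\big)$.*

*Proof.* The left side of (4.6) is at most
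$$e^{\gamma^2j/2-\gamma\zeta_0}\,\widetilde{\mathbf E}[e^{\gamma O};\ y\text{ is not regular}].$$
Since $\widetilde{\mathbf P}\{y\text{ is not regular}\}\le Ce^{-\ell^2/C}$, the Cauchy–Schwarz inequality gives (4.6).

For (4.7), pass to $\widetilde{\mathbf P}$ and condition on the last $T$ steps. Split the event according to $h_j(y)-\zeta\in[l,l+1)$, $l\ge0$. On the $l$th part the change of measure contributes at most $e^{\gamma^2j/2-\gamma(\zeta+l)}$. On this part $S_k$, with $k=j-T\ge n$, lies in a given unit interval, and this has probability at most $n^{-1/2}$.

If $\gamma=\sqrt2$, we have in addition $\min_{i\le k}S_i\ge-\Lambda$ and $S_k\le\sqrt2j-\zeta_0+\ell\sqrt T$. Adding Brownian bridges and applying (3.1) gives
$$\widetilde{\mathbf P}\{\min_{i\le k}S_i\ge-\Lambda,\ S_k\in[w,w+1]\}\le C\Lambda(\Lambda+w_+)k^{-3/2}.$$
Summation over $l$ completes the proof. ∎

LEMMA 6. *Uniformly in $f\in W_2^\beta$,*
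$$\mathbf E\big(\|\widehat G-G\|_\infty-R_1-\eta L\big)_+^q=o(L^q).$$

*Proof.* We examine the true pairs $(\tau(x),G(x))$. By (4.1),
$$|Y_j(x)-G(x)-h_j(x)|\le1,\qquad j\ge\tau(x).$$
The set $\{x\colon\tau(x)=\tau\}$ meets at most $CM_\tau e^{j-\tau}\le Ce^{j-(2\beta+1)(\tau-n)}$ cells of level $j\ge\tau$. By (4.5), all true pairs are $z$-admissible outside an event of probability $Cn^2e^{-z/2}$. Hence
$$\mathbf P\{\|\widehat G-G\|_\infty>R_0+C_1z\}\le Cn^2e^{-z/2},\qquad z\ge z_0.$$
Since $R_0+C_1z_0-R_1=O(L)$, it suffices to prove that all true pairs are sharp with probability tending to one. We work on $\mathcal B$ and treat the upper signs; the lower signs are symmetric.

Suppose that (A) fails at $x$ and $j$, and put $y=x_j$. Take $\gamma=\sqrt2$ and $\zeta_0=\sqrt2j-2\Lambda$. Then $h_j(y)+O\ge\zeta_0$. By (4.6), the points $y$ that are not regular contribute at most $Cne^{3\Lambda-\ell^2/C}=o(1)$ in total.

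Let $y$ be regular, so that $h_j(y)\ge\zeta_0$. We have $j-T_j\ge\tau(x)$. By (4.1), the signal part $d_t=G_j(y)-G_{j-t}(y)$ of $\omega^+$ is bounded by one, and only such $y$ need be counted. On $\mathcal B$ it follows that $\omega_t^+\ge-3\Lambda-1$, so $\omega^+\in\mathcal C$. Thus the failure of (A) implies $h_j(y)\ge\zeta$, where
$$\zeta=\max\{\zeta_0,\ u_j-U(\omega^+)/\sqrt2-\ell-1\}\quad\text{if }\omega^+\in\mathcal C,$$
and $\zeta=\infty$ otherwise. Under $\widetilde{\mathbf P}$ the path $\omega^+$ is a walk plus $d$. By (4.7), (3.6), and (4.2), the total probability is at most
$$n^{o(1)}\sum_{j\in J}e^{2j-\sqrt2u_j}\,n^{-3/2}(T_j+1)^{\alpha_0}\le n^{-\sqrt2\eta+o(1)}.$$

Suppose now that (B) fails. Then $y=x_j$ is active. Apply Lemma 5 to $-h$, with $\gamma=\lambda$, $\zeta_0=m_j-2\Lambda$, and
$$\zeta=\max\{\zeta_0,\ u_j'+U(\omega^+)/\sqrt2-\ell-1\}\quad\text{if }\omega^+\in\mathcal C,$$
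again with $\zeta=\infty$ otherwise. Note that $\lambda^2j/2-\lambda m_j=-a_j$. By Lemma 3 and (4.6), the points that are not regular contribute $o(1)$.

For regular points we may take $p\le L^Cn^{-3/2}(T_j+1)$. Indeed, if $\beta<\frac32$, then $T_j\asymp n$. If $\beta\ge\frac32$, then $\lambda=\sqrt2$ and $\sqrt2j-m_j\le C(j-n)$, so (4.2) applies. Under $\widetilde{\mathbf P}$ the path $\omega^+$ is a walk plus some deterministic path. By (4.7) and (3.5), the total probability is at most
$$n^{o(1)}\sum_{j\in J}M_j\,e^{\lambda^2j/2-\lambda u_j'}\,n^{-3/2}(T_j+1)^{\alpha_1}\le n^{-\lambda\eta+o(1)}.\qquad∎$$

The loss in Lemma 6 is convex. By Jensen's inequality, the lemma remains true after $\widehat G$ is averaged over the auxiliary Gaussian constants.

**5. A lower bound.**

**5.1. Two families of paths.** By [5] there is a compactly supported function $\phi$, with as many continuous derivatives as we wish, whose integer translates are orthonormal and whose integral equals one. We take its support in $[0,\infty)$. For $x\in[0,1]$ and $i\ge1$, put
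$$e_{i,x}(u)=(x-u)^{-1/2}\phi\big(-\log(x-u)-i\big),\quad u<x,$$
and $e_{i,x}(u)=0$ for $u\ge x$. For fixed $x$ these functions are orthonormal, and $e_{i,x}$ is supported in $[x-e^{-i},x]$. Moreover,
$$\int_{-\infty}^x\frac{e_{i,x}(u)}{\sqrt{x-u}}\,du=1,\qquad\|e_{i,x}\|_1\le Ce^{-i/2},\qquad\|e_{i,x}\|_{H^s}\le Ce^{si}\tag{5.1}$$
for $0\le s\le\beta+1$, where $H^s$ is the Sobolev space on the line.

Let $W$ be white noise on $[-2,2]$, and put $W_i(x)=W(e_{i,x})$. For a function $p$ on $\mathbf R^j$, write $p[x]=p(W_1(x),\dots,W_j(x))$.

LEMMA 7. *For large $n$ there is a nonempty set $J$ of integers in $[n,j_1]$ with the following property. For each $j\in J$ there are a deterministic vector $s^j\in[-C,C]^j$ and random vectors $\xi,\xi'\in\mathbf R^j$, with densities $p_j,p_j'$ relative to the standard Gaussian law, such that:*

(a) *$\sum_i(\xi_i-\xi_i')\ge2R_1-\eta L$ almost surely;*

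(b) *almost surely, $|\xi_i-\xi_i'|\le CL$ for all $i$, and $\xi_i-\xi_i'=s_i^j$ for $i>n$;*

(c) *$p_j'\le L^Ce^{a_j}$, and the variables*
$$A=\frac1{|J|}\sum_{j\in J}\int_0^1p_j[x]\,dx,\qquad A'=\frac1{|J|}\sum_{j\in J}\int_0^1p_j'[x]\,dx$$
*have second moments at most $L^C$.*

*Proof.* First let $\beta\le\frac32$. Let $J$ consist of the integers in $[j_*+\sqrt n,j_*+2\sqrt n]$. Put $T=\max J-n\asymp n^\sigma$. For $j\in J$ put $k=j-T$, so that $n-\sqrt n\le k\le n$.

*The last $T$ steps.* Let $\mathsf W_d$ be the law of a walk of $T$ steps plus a path $d$. Let $\langle\cdot,\cdot\rangle$ be the Euclidean inner product of the sequences of steps. Put $g_t=c_*\sqrt t$, so that $\langle g,g\rangle=\frac14c_*^2\log T+O(1)$. Let $\delta=\lambda\eta/4$ and
$$D_0=\{\omega\colon\ b^{-1}\sqrt t\le\omega_t\le b\sqrt t,\ |\omega_t-\omega_{t-1}|\le L,\ 1\le t\le T\}.$$
By (3.3), $\mathsf W_g(D_0)\ge T^{-\mu(c_*)-\delta}$ for a suitable $b$.

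Summation by parts gives $0\le\langle g,\omega\rangle\le CL$ on $D_0$. So there is a subset $D\subset D_0$ on which $\langle g,\omega\rangle$ varies by at most one and for which $\mathsf W_g(D)\ge\mathsf W_g(D_0)/(CL)$.

Put $d=(1+\rho)g$, $\pi_0=\mathsf W_0(D)$, and $\pi_1=\mathsf W_d(D)$. The Gaussian likelihood ratios give
$$\pi_0^\rho\pi_1\asymp\Big[\mathsf W_g(D)\,e^{-\rho\langle g,g\rangle/2}\Big]^{1+\rho}\ge L^{-C}T^{-(1+\rho)(H+\delta)}.\tag{5.2}$$
In particular, $\pi_0,\pi_1\ge n^{-C}$. Draw $\omega$ from $\mathsf W_0(\cdot\mid D)$. Its density is at most $1/\pi_0$ relative to $\mathsf W_0$, and at most $C/\pi_1$ relative to $\mathsf W_d$.

*The first $k$ steps.* For $\gamma\in\{\lambda,\sqrt2\}$, put $v=\sqrt2-\gamma$. Let $\mathsf P_\gamma$ be the law of a random walk $S$ with $\mathcal N(v,1)$ steps, and let $r_0=\lceil L^4\rceil$. Given $y\ge n^{1/5}$ with $|y-vk|\le C\sqrt n$, define a law $\mathsf B_{\gamma,y}$ by conditioning $\mathsf P_\gamma$ in two successive stages.

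1. Condition the first $r_0$ steps on $S_i-vi\ge-1$ for $i\le r_0$, and on $2L^2\le S_{r_0}-vr_0\le3L^2$.
2. Given these steps, condition the remaining ones on $S_i\ge L^2$ for $r_0<i\le k$, and on $S_k\in[y,y+1]$.

In both stages require also that the steps be bounded by $L$ in absolute value. This excludes a probability smaller than any power of $n$. By (3.1), the two conditions have probabilities at least $1/(CL^2)$ and $y/(Cn^{3/2})$. Thus $\mathsf B_{\gamma,y}$ has density at most $CL^2n^{3/2}/y$ relative to $\mathsf P_\gamma$. The law of its first $r_0$ steps does not depend on $y$ and has density at most $CL^2$.

Associate with $S$ the vector whose coordinates are $\sqrt2-(S_i-S_{i-1})$. Under $\mathsf P_\gamma$, its first $r$ coordinates have density
$$\exp\big(\gamma(\sqrt2r-S_r)-\gamma^2r/2\big)\le e^{r-\gamma S_r}\tag{5.3}$$
relative to the standard Gaussian law.

*The two vectors.* Define $z,z'\in[0,CL]$ by
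$$|J|\,e^{\sqrt2z}=\frac{n^{3/2}}{\sqrt T\,\pi_0},\qquad e^{\lambda z'}=\frac{n^{3/2}}{T\pi_1}.$$
Given $\omega$, draw $(S_i)_{i\le k}$ from $\mathsf B_{\sqrt2,y}$ with $y=z+\omega_T\asymp\sqrt T$. Extend it by $S_{j-t}=S_k-\omega_T+\omega_t$, and let $\xi$ be the associated vector. Then
$$S_{j-t}\in[z+\omega_t,\ z+\omega_t+1],\qquad0\le t\le T.\tag{5.4}$$
The density of $S$ relative to $\mathsf P_{\sqrt2}$ is at most $CL^2|J|e^{\sqrt2z}$.

Put $s_i^j=0$ for $i\le k$, and
$$s^j_{j-t+1}=\sqrt2+\lambda+d_t-d_{t-1},\qquad1\le t\le T.$$
Set $\xi_i'=\xi_i-s_i^j$ for $i>k$. If $\omega$ had law $\mathsf W_d$, these variables would be independent $\mathcal N(-\lambda,1)$.

Let $S_i'=\sqrt2i+\sum_{l\le i}\xi_l'$, so that $-\xi'$ is associated with $S'$. Draw $(S_i')_{i\le k}$ from $\mathsf B_{\lambda,y'}$, where
$$y'=\sqrt2j-m_j+z'-(\sqrt2-\lambda)T-\omega_T+d_T.$$
By (2.3), $\lambda j-m_j\asymp\sqrt n$. Hence $y'=(\sqrt2-\lambda)k+O(\sqrt n)$ and $y'\asymp T$. It follows that $S'$ has density at most $CL^2e^{\lambda z'}$ relative to $\mathsf P_\lambda$, that $S_r'\ge L^2$ for all $r>r_0$, and that
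$$m_j-z'-1\le-\sum_i\xi_i'\le m_j-z'.$$
The left side of (5.3), with $r=j$, now gives $p_j'\le CL^2e^{a_j}$.

Property (b) holds by construction. By (5.4) and (2.3),
$$\sum_i(\xi_i-\xi_i')\ge2R_0-z-z'-2.$$
By (5.2) and (2.4), $\lambda(z+z')\le((1+\rho)\kappa+3\delta)L$ for large $n$. This proves (a).

*Second moments.* Let $p_{j,r}$ be the density of the first $\min\{r,j\}$ coordinates of $\xi$. Define $p'_{j,r}$ in the same way. From (5.3) and the lower bounds on $S_r$ we obtain
$$e^{-r}\sup p_{j,r}\le\begin{cases}CL^2,&r\le r_0,\\ n^Ce^{-L^2},&r_0<r\le j-L^5,\\ CL^2|J|\,e^{-(r-j)_+},&r>j-L^5.\end{cases}\tag{5.5}$$
The same argument for $S'$ gives $\sum_{r\ge0}e^{-r}\sup p'_{j,r}\le L^C$.

Let $x<x'$ and $e^{-r-1}\le x'-x<e^{-r}$. For given $r$, such pairs have measure at most $e^{-r}$. For $i>r$, the function $e_{i,x'}$ is supported in $[x,x']$. Hence the variables $W_i(x')$, $i>r$, are independent of the family formed by all $W_l(x)$ and by the $W_l(x')$ with $l\le r$. Therefore
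$$\mathbf E\,p_j[x]\,p_{j'}[x']=\mathbf E\,p_j[x]\,p_{j',r}[x']\le\sup p_{j',r}.\tag{5.6}$$
The same holds for $p'$, which proves $\mathbf EA'^2\le L^C$.

By (5.5), the terms of $\mathbf EA^2$ with $r\le j'-L^5$ contribute at most $L^C$. So do the terms with $|j-j'|\le L^6$, since there are at most $CL^6|J|$ such pairs $(j,j')$.

In the remaining terms, put $i=\min\{j,j'\}-\lceil L^5\rceil$, so that $i\le r$. Apply (5.4) at level $i$, which is among the last $T$ levels of both paths. One path is then at most $z+CL^{5/2}$ and the other is at least $z+L^3/b$. Thus the product in (5.6) vanishes unless
$$V=\sum_{l\le i}\big(W_l(x')-W_l(x)\big)$$
satisfies $|V|\ge L^2$. Scaling and the $\mathbf L_1$–$\mathbf L_\infty$ inequality give, for $l\le r$ and all $l'$,
$$\|e_{l,x'}-e_{l,x}\|_2\le Ce^{l-r},\qquad\Big|\int(e_{l,x'}-e_{l,x})\,e_{l',x}\Big|\le Ce^{l-r-|l-l'|/2}.$$
So $V$ is Gaussian with bounded mean and variance under the measure with density $\exp(\sqrt2\sum_{l\le j}W_l(x)-j)$. Since $p_j[x]$ is at most $n^C$ times this density, the bound (5.6) gains a factor $n^Ce^{-L^4/C}$. These terms are negligible, and (c) follows.

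Finally, let $\beta>\frac32$. Take $J=\{n\}$, $T=\lfloor\sqrt n\rfloor$, $g=0$, and $D=D_0$, with $b$ given by (3.3) for $c=0$. Construct $\xi$ as above, and put $\xi'=-\xi$ and $s^n=0$. Now $\pi_0\ge T^{-1/2-\delta}$, so $\sqrt2z\le(\frac32+\delta)L$, which gives (a). Property (b) is immediate. Property (c) follows from (5.5), (5.6), and symmetry, since $a_n=n$. ∎

**5.2. The prior.** The next lemma turns these paths into pairs of distant signals that produce the same observation.

LEMMA 8. *There is a random function $\varphi$, supported in $[-2,2]$ and independent of $W$, with $\mathbf E\|\varphi\|_{H^\beta}^2\le L^Ce^{(2\beta+1)n}$ and the following property. The law of $(\varphi,\varphi+W)$ is a mixture that contains, with weight at least $L^{-C}$, the law of $(\varphi^\iota,Y)$. Here $\iota\in\{0,1\}$ is a fair coin independent of a random triple $(\varphi^0,\varphi^1,Y)$, and almost surely, for some $x\in[0,1]$,*
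$$\|\varphi^1-\varphi^0\|_1\le CL,\qquad\int_{-\infty}^x\frac{\varphi^1(u)-\varphi^0(u)}{\sqrt{x-u}}\,du\ge2R_1-\eta L.\tag{5.7}$$

*Proof.* Let $\Pi$ be a Poisson process on $J\times[0,1]$ with intensity $|J|^{-1}e^{a_j}\,dx$. Put
$$\varphi_\Pi=\sum_{(j,x)\in\Pi}\sum_{i\le j}s_i^je_{i,x}.$$
By (5.1),
$$\mathbf E\|\varphi_\Pi-\mathbf E\varphi_\Pi\|_{H^\beta}^2\le C|J|^{-1}\sum_je^{a_j+2\beta j}=Ce^{(2\beta+1)n}.$$

Let $\Gamma_0$ be an independent real Gaussian Fourier series of period 4. Its independent centered coefficients at frequency $l$ have standard deviation
$$L^2\min\{\varrho_l^{-\beta},\varrho_l^{-\beta-1}\},\qquad\varrho_l=(1+|l|)e^{-n}.$$
Put $\Gamma=\chi\Gamma_0$, where $\chi$ is smooth, supported in $(-2,2)$, and equal to one on $[-1,1]$. Then $\mathbf E\|\Gamma\|_{H^\beta}^2\le CL^4e^{(2\beta+1)n}$.

Consider a function $\varkappa=\sum_{i\le n}t_ie_{i,x}$ with $|t_i|\le CL$. By (5.1), its Cameron–Martin norm for $\Gamma_0$ is at most
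$$CL^{-2}\big(e^{-\beta n}\|\varkappa\|_{H^\beta}+e^{-(\beta+1)n}\|\varkappa\|_{H^{\beta+1}}\big)\le C/L.$$
Since $\chi\varkappa=\varkappa$, the laws of $\Gamma$ and $\Gamma+\varkappa$ are within $C/L$ in total variation.

Define $\varphi=\Gamma+\varphi_\Pi-\mathbf E\varphi_\Pi$, and let $\mathbf P$ be the law of $(\Gamma,\Pi,W)$. We construct a joint law $\mathbf Q$ of two such triples, $\Omega=(\Gamma,\Pi,W)$ and $\Omega'=(\Gamma',\Pi',W')$.

Choose $j\in J$ and $x\in[0,1]$ uniformly, and draw $(\xi,\xi')$ from Lemma 7. Let $W$ and $W'$ have coordinates $\xi$ and $\xi'$ along $e_{1,x},\dots,e_{j,x}$, and the same white noise on the orthogonal complement. Draw $\Pi$ independently, and obtain $\Pi'$ by adding the point $(j,x)$.

Given all this, couple $\Gamma$ and $\Gamma'$, each with its original law, so that
$$\Gamma'-\Gamma=\sum_i(\xi_i-\xi_i'-s_i^j)\,e_{i,x}$$
with probability $1-o(1)$. This is possible by (b). On this event the two signals differ by $\sum_i(\xi_i-\xi_i')e_{i,x}=W-W'$. So the two observations coincide, and (5.7) follows from (a), (b), and (5.1).

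The triple $\Omega$ has density $A$ relative to $\mathbf P$. The Mecke formula [12, Theorem 4.1] states that
$$\mathbf E\sum_{u\in\Pi}\Phi(u,\Pi)=\int\mathbf E\,\Phi(u,\Pi+\delta_u)\,\nu(du)$$
for a Poisson process of intensity $\nu$ and $\Phi\ge0$. It shows that $\Omega'$ has density
$$B=\sum_{(j,x)\in\Pi}e^{-a_j}p_j'[x].$$
By (c) and the formula for the variance of a Poisson sum,
$$\mathbf EB^2\le\mathbf EA'^2+\max_je^{-a_j}\sup p_j'\le L^C.$$

Let $K=L^C$ bound both $\mathbf EA^2$ and $\mathbf EB^2$. By Markov's inequality, the event
$$\{A(\Omega)\le4K,\ B(\Omega')\le4K,\ \text{the coupling of }\Gamma,\Gamma'\text{ succeeds}\}$$
has $\mathbf Q$-probability at least $\frac12-o(1)$. Restrict $\mathbf Q$ to this event and divide it by $8K$. Each marginal of the resulting measure is dominated by $\mathbf P/2$. The sum of the two marginals is therefore a component of $\mathbf P$ of weight at least $1/(12K)$, and it has the required form. ∎

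**5.3. Passage to the circle.** It remains to repeat the construction on many disjoint arcs.

LEMMA 9. *There is an integer $n=\frac2{2\beta+1}\log\frac1\varepsilon-O(\log\log\log\frac1\varepsilon)$ such that, for small $\varepsilon$ and every estimator $\widehat F$,*
$$\sup_{f\in W_2^\beta}\mathbf P_f\Big\{\|\widehat F-F\|_\infty>\frac{\varepsilon}{\sqrt\pi}(R_1-\eta L)\Big\}\ge1-2e^{-L^2}.$$

*Proof.* We may allow $f$ to have an arbitrary mean, provided that randomized estimators are allowed too. Indeed, $F$ does not depend on the mean. Replacing the zeroth empirical Fourier coefficient by independent noise produces an observation of $f-f_0$.

Let $N=\lceil L^{C_2}\rceil$, with $C_2$ large. Take independent copies $\varphi_l$ of $\varphi$, and define a function on the circle by
$$f(u)=\varepsilon N^2\sum_{l=0}^{N-1}\varphi_l\big(N^4(u-l/N)\big).$$
The summands live on disjoint arcs. After rescaling, the observations on these arcs are independent copies of $\varphi+W$. Elsewhere only noise is observed. Furthermore,
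$$\mathbf E\sum_k|2\pi k|^{2\beta}|f_k|^2\le\varepsilon^2N^{8\beta+2}L^Ce^{(2\beta+1)n}\le P/2$$
for a suitable $n$ of the stated form. Thus the Sobolev constraint holds with probability at least $\frac12$.

Generate each copy by the mixture of Lemma 8, and let $\mathcal I$ be the set of arcs on which a coin is tossed. Condition on everything except the coins. The observation is then fixed.

By [17, Chap. XII, §8], $F$ is the periodic convolution of $f$ with a kernel that differs from $(\pi v)^{-1/2}$ by a bounded function on $0<v<1$. Consider two outcomes of the coins that differ on arc $l$. Evaluate the difference of the corresponding functions $F$ at $l/N+N^{-4}x$, with $x$ from (5.7).

The singular part of the kernel on arc $l$ contributes at least $\varepsilon(2R_1-\eta L)/\sqrt\pi$ in absolute value. Everywhere else on the arcs the kernel is at most $C\sqrt N$. On each arc the difference of the signals has $\mathbf L_1$ norm at most $C\varepsilon LN^{-2}$. So all other contributions add up to at most $C\varepsilon LN^{-1/2}\le C\varepsilon$.

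Hence at most one of the $2^{|\mathcal I|}$ equally likely functions $F$ lies within $\varepsilon(R_1-\eta L)/\sqrt\pi$ of $\widehat F$. The probability of such an accuracy is at most
$$\mathbf E\,2^{-|\mathcal I|}\le\big(1-\tfrac12L^{-C}\big)^N\le e^{-L^2}.$$
Conditioning the prior on the Sobolev constraint at most doubles this probability. ∎

Since $\eta>0$ is arbitrary and $R_1e^{-L^2}\to0$, Theorems 1 and 2 follow from Lemma 6, with $\widehat F=\varepsilon\widehat G/\sqrt\pi$, and Lemma 9.
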